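# A Fourth-root Barrier for Order-based Generalized Multivariate Regression, and a Condition That Removes It

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kharratzadeh and Coates estimate the coefficient matrix of a multivariate regression with an unknown monotone link by maximizing Kendall's rank correlation. They bound the squared error by $o_p(n^{-1/2})$ when the expected objective has a negative definite Hessian. Cube-root asymptotics suggest that this bound is loose. We prove that, under their assumptions, no estimator improves it by any prescribed factor tending to zero. This holds even if the link, the noise law and the predictor density are known and the response values are observed. If the direction of the predictor has a density in $L^r$, the optimal exponent becomes $2r/(3r+1)$, and their estimator attains it for every $r$. In contrast, when the predictor density is locally bounded below, we construct an order-based estimator with squared error $O_p(1/n)$. It allows ties and needs no smoothness of the link, the noise law or the density.

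## 1. Problem Setup

Generalized multivariate regression, as formulated by Kharratzadeh and Coates [1], is the model
$$
y_{ij}=U(x_i^Tb_j+\epsilon_{ij}),\qquad i=1,\dots,n,\quad j=1,\dots,q. \tag{1}
$$
Here $x_i\in\mathbb R^p$, the link $U$ is unknown, and $B=(b_1,\dots,b_q)$ is the coefficient matrix. The dimensions $p\ge2$ and $q\ge3$ are fixed. The target is
$$
\bar B=\frac{B-b_q\mathbf 1^T}{\|B-b_q\mathbf 1^T\|}\in\mathcal B,\qquad \mathcal B=\{A=(a_1,\dots,a_q):\|A\|=1,\ a_q=0\},
$$
where $\|\cdot\|$ is the Frobenius or Euclidean norm. The *Kendall estimator* maximizes
$$
S_n(A)=\frac1n\sum_{i=1}^n\sum_{j\ne k}1\{y_{ij}>y_{ik}\}\,1\{x_i^Ta_j>x_i^Ta_k\}
$$
over $\mathcal B$. Put $S=ES_n$. We use the conditions of [1] in the following form.

- **(C1)** $U$ is nondecreasing and nonconstant, and is not a single step at $0$.
- **(C2)** The $\epsilon_{ij}$ are i.i.d.
- **(C3)** The $x_i$ are i.i.d., are independent of the noise, and have an everywhere positive Lebesgue density.
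- **(C4)** The columns of $B$ are distinct, and $\bar B$ has rank at least two.
- **(C5)** $S$ is twice differentiable at $\bar B$, and its Hessian is negative definite on the tangent space of $\mathcal B$.

The tangent space appears in (C5) because $S$ is invariant under scaling. Under these conditions, [1, Corollary 1] bounds the squared error of the Kendall estimator by $o_p(n^{-1/2})$. We determine how far this can be improved.

Write $\mu_j=x^Tb_j$, and call the hyperplane $\{\mu_j=\mu_k\}$ the *wall* of the pair $(j,k)$. Define
$$
f_{jk}(x)=E[\operatorname{sign}(y_j-y_k)\mid x]=\psi(\mu_j,\mu_k),\qquad \psi(z_1,z_2)=E\operatorname{sign}\big(U(z_1+\epsilon)-U(z_2+\epsilon')\big),
$$
where $\epsilon,\epsilon'$ are independent noise variables and $\operatorname{sign}0=0$. The function $\psi$ is antisymmetric and nondecreasing in $z_1$. Hence $f_{jk}\ge0$ wherever $\mu_j\ge\mu_k$. For $A$ with distinct columns,
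$$
S(A)=\text{const}+\sum_{j<k}E\big[f_{jk}(x)\,1\{x^T(a_j-a_k)>0\}\big]. \tag{2}
$$
In inequalities, $c$ and $C$ are positive constants that may depend on the model and may change from line to line.

## 2. Motivating Examples and Related Work

### 2.1 Maximum score estimation

The Kendall estimator is a version of Manski's maximum score estimator [2]. Yan and Yoo [3] study the corresponding estimator for rank-ordered choices. With regular predictor densities, the theory of Kim and Pollard [4] gives squared errors of order $n^{-2/3}$, and smoothing gives faster rates under further differentiability assumptions [3, 5]. It is therefore natural to suspect that the exponent $1/2$ in [1] is an artifact of the proof. We show that it is optimal.

Minimax lower bounds for binary choice are given by Horowitz [6] and by Mukherjee, Banerjee and Ritov [7]. Their models allow the noise to depend on the predictors, and their least favorable distributions change with $n$. Those bounds do not apply to a fixed model satisfying (C1)–(C5).

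### 2.2 Lower bounds for a fixed distribution

The result of [1] concerns one fixed model as $n\to\infty$, so a matching lower bound must do the same. We use the familiar device of drawing a parameter with infinitely many random digits and applying Fatou's lemma; see Antos and Lugosi [8]. What is new is a model that hides every digit at its own sample size while keeping independent noise and a nonsingular Hessian.

### 2.3 Ratings, ties and index models

If $U$ is strictly increasing or $b_k=0$, then $f_{jk}$ is a monotone function of one linear index. In such models, root-$n$ estimation is available under differentiability conditions, by maximum rank correlation [9, 10] or by score equations [11]. It is also available under restrictions on the predictors, such as elliptical symmetry or linear conditional means [12, 13]. Without either kind of assumption, Balabdaoui, Durot and Jankowski [12] obtain squared error $O_p(n^{-2/3})$.

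Ratings on a finite scale produce ties, and then $f_{jk}$ generally depends on two indices. For a threshold link, for example, $\psi(z_1,z_2)=F(z_1)-F(z_2)$ with $F$ monotone. Adding a common vector to the columns of $B$ now changes the law of the orderings, so this vector is a nuisance parameter. Root-$n$ theory for multiple indices [14] relies on smoothness. We avoid smoothness by testing between convex sets and combining the tests, a principle due to Le Cam [15] and Birgé [16].

## 3. Summary of Results

For $1\le r\le\infty$, put $\gamma=2/(3+1/r)$ and consider the following condition.

- **(D$_r$)** The direction $x/\|x\|$ has a density in $L^r$ of the unit sphere.

Condition (D$_1$) follows from (C3). Section 4 proves a lower bound with exponent $\gamma$ for all estimators under (C1)–(C5) and (D$_r$). Section 5 shows that the Kendall estimator matches it. Section 6 constructs an estimator with the parametric rate when the density is locally bounded below and the noise is not constant. That result does not need (C5). For the model of [1], in which $b_q=0$, the conclusions are as follows.

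| Condition on the predictors | Optimal squared error | Attained by |
|---|---|---|
| (C3) alone | $o_p(n^{-1/2})$ | Kendall estimator |
| (D$_r$), $1<r<\infty$ | $o_p(n^{-2r/(3r+1)})$ | Kendall estimator |
| (D$_\infty$) | $O_p(n^{-2/3})$ | Kendall estimator |
| Density locally bounded below | $O_p(n^{-1})$ | Estimator of Section 6 |

Optimal means that, for any given sequence $\eta_n\to0$, no estimator attains $\eta_n$ times the stated rate at every model in the class.

## 4. Lower Bound

Fix $r\in[1,\infty]$ and a positive sequence $\eta_n\to0$.

The idea is as follows. Suppose the predictors within angle $\delta$ of a wall have probability $M$, and their comparisons have bias $w$. They contribute $Mw$ to the objective, so (C5) requires $Mw\asymp\delta^2$. The information they carry is only about $Mw^2\asymp\delta^4/M$. Condition (D$_r$) permits $M$ to be nearly $\delta^{1-1/r}$. We arrange this at infinitely many scales, and ensure that coarse scales reveal nothing about finer ones.

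**Scales.** For integers $n_1<n_2<\cdots$, put
$$
\delta_l=(32^ln_l)^{-\gamma/2},\qquad \rho_l=4^{-l}\delta_l,\qquad w_l=4^l\delta_l^{1+1/r}.
$$
Choose the $n_l$ successively so large that
$$
\delta_1\le\tfrac1{16},\qquad \delta_{l+1}\le\rho_l/4,\qquad w_l\le2^{-l-2},\qquad \eta_{n_l}n_l^{-\gamma}\le\rho_l^2/l. \tag{3}
$$
The last requirement can be met because $\rho_l^2n_l^\gamma$ depends only on $l$.

Let $\Theta$ be the set of sums $\sum_{l\ge1}\sigma_l\rho_l$ with digits $\sigma_l=\pm1$. Let $T_l$ be the set of the $2^{l-1}$ partial sums $\sum_{k<l}\sigma_k\rho_k$. Define
$$
I_l=\bigcup_{\tau\in T_l}[\tau-2\rho_l,\tau+2\rho_l],\qquad N_l=\bigcup_{\tau\in T_l}[\tau-\delta_l,\tau+\delta_l]^2,
$$
$$
R_l=\{(u,v)\in N_l\setminus N_{l+1}:\ u\notin I_{l+1},\ v\notin I_{l+1}\}.
$$
The sets $I_l$ decrease to $\Theta$, which is null because $|I_l|\le2^{l+1}\rho_l$. The sets $N_l$ decrease to a subset of the diagonal.

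**Coefficients, link and noise.** For $\theta\in I_1$, define $B_\theta$ by
$$
\mu_j=4^{-j}e^{-\theta}x_1\quad(j\le q-2),\qquad \mu_{q-1}=e^{\theta}x_2,\qquad \mu_q=0,
$$
where $x_1,x_2$ denote the first two coordinates of $x$. Put $t_0=1$ and $t_l=\max(4^qt_{l-1},1/w_l)$. Let $\xi$ satisfy
$$
P(\xi=t_l)=w_l,\qquad P(\xi=2t_l)=2^{-l-2}\qquad(l\ge1),
$$
with the remaining mass $w_0\ge1/2$ at zero. Take $\epsilon=1-\xi$ and $U(z)=\operatorname{sign}(z-1)$, so that $y_j=\operatorname{sign}(\mu_j-\xi_j)$.

Conditions (C1), (C2) and (C4) hold. Rescaling $B_\theta$, the noise and the argument of $U$ puts $B_\theta$ in $\mathcal B$, as in [1], without changing the data.

**Predictors.** We lift a measure on the plane to $\mathbb R^p$ by appending the coordinates $(x_1^2+x_2^2)^{1/2}z$, with $z$ independent and uniform on the unit ball of $\mathbb R^{p-2}$. Nothing is appended if $p=2$. The law $P_X$ is the normalized sum of three kinds of measures.

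1. For $j\le q-2$ and $l\ge1$, map the measure $w_l^{-1}\,du\,dv$ on $R_l$ to the plane by $(x_1,x_2)=t_l(4^je^u,e^{-v})$. Its lift is $\nu_{j,l}$.

2. The measure $\nu_0$ is the lift of the density $|x_1x_2|$ on the annulus $\frac14\le x_1^2+x_2^2\le1$.

3. Let $W$ be the set of unit vectors lying on a wall of some $B_\theta$ with $\theta\in\Theta$. Let $Z_l$ be the set of $x$ for which $\mu_j$ is an atom of $\xi$ for some $j<q$ and some $\theta\in I_l$. These sets are closed, and the $Z_l$ decrease. The measure $\nu_*$ has density
$$
e^{-\|x\|^2}\operatorname{dist}(x/\|x\|,W)^2\sum_{l\ge1}\frac{\min\{1,\operatorname{dist}(x,Z_l)\}}{2^ln_l}.
$$

The link, the noise law and $P_X$ do not depend on $\theta$.

Under $\nu_{j,l}$ we have $\mu_j=t_le^{u-\theta}$ and $\mu_{q-1}=t_le^{\theta-v}$. As $\theta$ ranges over $I_1$, these two indices can meet only the atom $t_l$. The other nonzero indices stay in $(2t_{l-1},t_l)$ or $(2t_l,t_{l+1})$, where there are no atoms. Thus, for $\theta\in\Theta$, the responses $y_j,y_{q-1}$ take the values $\pm1$, with
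$$
\begin{aligned}
P(y_j=1\mid x)&=P(\xi<t_l)+w_l1\{u>\theta\},\\
P(y_{q-1}=1\mid x)&=P(\xi<t_l)+w_l1\{v<\theta\},
\end{aligned}\tag{4}
$$
and the conditional laws of the other responses do not depend on $\theta$.

Lemmas 1 and 2 verify the remaining conditions. Lemma 3 shows that digit $l$ cannot be learned from $n_l$ observations, and Theorem 1 follows.

**Lemma 1 (Regularity).** *The law $P_X$ is well defined, has a bounded density, and satisfies (C3) and (D$_r$).*

*Proof.* Under $\nu_{j,l}$, the polar angle of $(x_1,x_2)$ is a smooth function of $m=(u+v)/2$. This function does not depend on $l$, and its derivative is bounded away from zero. One square of $N_l$ therefore contributes a density of directions of size at most $C\delta_l/w_l$, on a set of measure at most $C\delta_l$. Its $L^r$ norm is at most $C\delta_l^{1+1/r}/w_l=C4^{-l}$.

There are $2^{l-1}$ squares at level $l$, so these norms are summable. The measures $\nu_0$ and $\nu_*$ have bounded densities of directions. Hence the total mass is finite and (D$_r$) holds.

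The $\nu_{j,l}$ have disjoint supports and densities at most $C/(w_lt_l^2)\le C$. The densities of $\nu_0$ and $\nu_*$ are also bounded. The latter vanishes only on $\bigcap_lZ_l$ and on the cone over $W$. Both sets are null because $\Theta$ is null and $\xi$ has countably many atoms. Setting the density equal to $1$ on these sets gives (C3). ∎

**Lemma 2 (Curvature).** *Condition (C5) holds for every $\theta\in\Theta$.*

*Proof.* We examine each term of (2), ignoring the normalizing constant of $P_X$.

*The measure $\nu_*$.* Under the signed measure $f_{jk}\,d\nu_*$, the density of directions is $\operatorname{dist}(\cdot,W)^2$ times a bounded function. The function $f_{jk}$ jumps only on a locally finite family of hyperplanes $x_1=\text{const}$ or $x_2=\text{const}$. By dominated convergence, the bounded factor is continuous where $x_1x_2\ne0$. All other directions lie in $W$, so the product is continuous everywhere.

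The integral of a continuous function over a hemisphere is $C^1$ in the pole, and its gradient is an integral over the equator. Thus the contribution of $\nu_*$ to $S$ is $C^1$ near $B_\theta$, with gradient $O(\|A-B_\theta\|^2)$. It adds nothing to the Hessian.

*The other measures, for $p=2$.* Let $J$ be the density of the polar angle under $f_{jk}$ times the sum of these measures. If $a_j-a_k$ has polar angle $\alpha$, their contribution to (2) is
$$
\Lambda(\alpha)=\int_{\alpha-\pi/2}^{\alpha+\pi/2}J(\omega)\,d\omega .
$$
Let $\alpha_0$ be the angle of $b_j-b_k$. We claim that $\Lambda$ is $C^1$ near $\alpha_0$ and that
$$
\Lambda'(\alpha_0+h)=-\kappa_{jk}h+o(h), \tag{5}
$$
where $\kappa_{jk}>0$ if $k\in\{q-1,q\}$ and $\kappa_{jk}=0$ otherwise.

Under $\nu_0$, the conditional law of $y_j$ depends only on the sign of $\mu_j$. If $j<k<q$, then $\mu_j$ and $\mu_k$ have the same sign near their wall, so $\nu_0$ contributes nothing there. The measure $\nu_{i,l}$ stays away from every wall except that of $(i,q-1)$, uniformly in $l$. This proves (5) for $k\le q-2$.

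For $k=q$, only $\nu_0$ matters. Under this measure, $f_{jq}=w_0^2$ when $\mu_j>0$ and $f_{jq}=-w_0$ when $\mu_j<0$. The directions $\alpha\pm\pi/2$ lie on opposite sides of the wall. Hence $\Lambda'(\alpha_0+h)=-c(w_0+w_0^2)\sin h\cos h$, which gives (5).

For $k=q-1$, formula (4) shows that, under $\nu_{j,l}$,
$$
f_{j,q-1}=w_l\big(1\{u,v>\theta\}-1\{u,v<\theta\}\big).
$$
The factor $w_l$ cancels the weight of $\nu_{j,l}$. The wall is at $m=\theta$, and the signed density of $m$ at $\theta+h$ is
$$
2\operatorname{sign}(h)\,\Big|\Big\{u\text{ between }\theta\text{ and }\theta+2h:\ (u,2\theta+2h-u)\in\bigcup_lR_l\Big\}\Big|. \tag{6}
$$
Each $R_l$ is a finite union of axis-parallel rectangles. Its contribution to (6) is continuous in $h$ and bounded by $C2^l\delta_l$. These bounds are summable, so (6) is continuous.

The segment in (6) lies in $N_l$ whenever $4|h|\le\delta_l$, since $\theta$ is within $2\rho_l\le\delta_l/2$ of $T_l$. For small $h$, each off-diagonal point of the segment therefore lies in exactly one set $N_l\setminus N_{l+1}$, and this $l$ satisfies $\delta_{l+1}<4|h|$. The point is omitted from $R_l$ only if one of its coordinates lies in $I_{l+1}$. The omitted values of $u$ thus have measure at most
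$$
\sum_{l:\,\delta_l<4|h|}2|I_l|\ \le\ 16|h|\sum_{l:\,\delta_l<4|h|}2^{-l}=o(h).
$$
So (6) equals $4h+o(h)$. Changing variables from $m$ to the polar angle proves (5).

*The lift to $p>2$.* The direction of $a_j-a_k$ has local coordinates $(\alpha,\beta)$, in which it is proportional to $(\cos\alpha,\sin\alpha,\beta)$. Given $z$, the half-space in (2) corresponds to the arc $|\omega-\alpha|<\pi/2+\arcsin(\beta^Tz)$. By the symmetry of $z$, the contribution to (2) is $E\Lambda(\alpha+\arcsin(\beta^Tz))$. By (5), its gradient at $(\alpha_0+h,\beta)$ is
$$
-\kappa_{jk}\big(h,\ E[zz^T]\beta\big)+o(|h|+\|\beta\|).
$$

Consequently $S$ is twice differentiable at $B_\theta$, with a negative semidefinite Hessian. Let $\Delta$ be a null direction with $\Delta_q=0$. The pairs $(j,q)$ give $\Delta_j=\lambda_jb_j$. The pairs $(j,q-1)$ then give $\lambda_j=\lambda_{q-1}$, because $b_j$ and $b_{q-1}$ are linearly independent. Thus $\Delta$ is a multiple of $B_\theta$, which proves (C5). ∎

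**Lemma 3 (Indistinguishability).** *Let $P_\theta$ be the law of $(x,y)$. If $\theta,\theta'\in\Theta$ differ only in digit $l$, their squared Hellinger distance satisfies*
$$
H^2(P_\theta,P_{\theta'})\le C2^{-l}/n_l .
$$

*Proof.* The interval between $\theta$ and $\theta'$ lies in $I_l$. If $x\notin Z_l$, no $\mu_j$ with $j<q$ meets an atom as the parameter crosses this interval. The two conditional laws of $y$ then coincide.

We have $\nu_0(Z_l)=0$. For $k<l$ we also have $\nu_{j,k}(Z_l)=0$, because the coordinates of points in $R_k$ avoid $I_{k+1}\supseteq I_l$. The first $l$ terms in the density of $\nu_*$ vanish on $Z_l$, so $\nu_*(Z_l)\le C2^{-l}/n_l$.

It remains to treat $\nu_{j,k}$ for $k\ge l$. Its mass is at most $2^{k+1}\delta_k^2/w_k$. The probabilities in (4) lie in $[\frac12,1-2^{-k-2}]$ and change by at most $w_k$. The conditional squared Hellinger distance is therefore at most $C2^kw_k^2$. The contribution of $\nu_{j,k}$ is at most
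$$
C4^kw_k\delta_k^2=C16^k\delta_k^{3+1/r}=C2^{-k}/n_k .
$$
Summing over $j$ and $k\ge l$ completes the proof. ∎

**Theorem 1.** *Let $p\ge2$, $q\ge3$ and $1\le r\le\infty$, and let $\eta_n$ be positive with $\eta_n\to0$. There are a link, a noise law, a bounded predictor density and a family $\{B_\theta\}$ with last column zero such that:*

1. *every $B_\theta$ satisfies (C1)–(C5) and (D$_r$);*
2. *for every sequence of estimators $\widehat B_n$ based on $(x_i,y_i)_{i\le n}$, some fixed $\theta$ satisfies*
$$
\limsup_{n\to\infty}P_\theta\big(\|\widehat B_n-\bar B_\theta\|^2\ge\eta_nn^{-\gamma}\big)\ge\tfrac12 .
$$

*Proof.* The first assertion has been proved. For the second, draw the digits of $\theta$ independently and uniformly. Changing digit $l$ moves $\theta$ by $2\rho_l$, and hence moves $\bar B_\theta$ by at least $2c\rho_l$. By Lemma 3, the corresponding laws of $n_l$ observations are within $C2^{-l/2}$ in total variation.

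Put $\pi_l(\theta)=P_\theta(\|\widehat B_{n_l}-\bar B_\theta\|\ge c\rho_l)$. Pairing parameters that differ only in digit $l$ gives $E\pi_l(\theta)\ge\frac12-C2^{-l/2}$. By the reverse Fatou lemma, $E\limsup_l\pi_l(\theta)\ge\frac12$. Hence $\limsup_l\pi_l(\theta)\ge\frac12$ for some $\theta$. Finally, (3) gives $c^2\rho_l^2\ge\eta_{n_l}n_l^{-\gamma}$ for all large $l$. ∎

**Corollary 1.** *There is no sequence $v_n=o(n^{-1/2})$ for which some estimator has squared error $O_p(v_n)$ in every model satisfying (C1)–(C5).*

This is Theorem 1 with $r=1$ and $\eta_n=(v_n\sqrt n)^{1/2}$.

## 5. Rate of Convergence of the Kendall Estimator

The matching upper bound follows from standard peeling. Its endpoints are the rates of [1] and [4]. We use the following maximal inequality [17, Theorems 2.6.7 and 2.14.1]. For a suitably measurable VC-subgraph class with envelope $F$,
$$
E\sup_g|(P_n-P)g|\le C\sqrt{PF^2/n},
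$$
where $C$ depends only on the VC dimension.

**Theorem 2.** *Under (C1)–(C5) and (D$_r$), the squared error of the Kendall estimator is $o_p(n^{-\gamma})$ if $r<\infty$, and $O_p(n^{-2/3})$ if $r=\infty$.*

*Proof.* By (C5), $S(\bar B)-S(A)\ge c\|A-\bar B\|^2$ for $A\in\mathcal B$ within some small distance $\delta_0$ of $\bar B$. For a more distant $A$, let $A'$ be the point at distance $\delta_0$ on a shortest arc from $\bar B$ to $A$. Whenever $A'$ orders a pair against $\bar B$, so does $A$. Hence $S(A)\le S(A')$, and the quadratic bound holds on all of $\mathcal B$ with a smaller $c$.

If $\|A-\bar B\|\le\delta$, the two matrices give the same ordering unless $x/\|x\|$ lies in fixed bands around the walls, of total measure at most $C\delta$. By Hölder's inequality, these bands have probability at most $\lambda(\delta)\delta^{1-1/r}$. Here $\lambda$ is bounded, and $\lambda(\delta)\to0$ as $\delta\to0$ if $r<\infty$.

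The maximal inequality, applied to each pair, and Markov's inequality show that the error lies in $(\delta/2,\delta]$ with probability at most $C\{\lambda(\delta)/(n\delta^{3+1/r})\}^{1/2}$. The probability that it exceeds $Mn^{-\gamma/2}$ is therefore at most
$$
C\sum_{k\ge1}\lambda(2^kMn^{-\gamma/2})^{1/2}\,(2^kM)^{-1/\gamma}.
$$
This is $O(M^{-1/\gamma})$ uniformly in $n$. If $r<\infty$, it tends to zero for each $M>0$ by dominated convergence. ∎

## 6. Estimation at the Parametric Rate

The density in Section 4 is positive, but it becomes arbitrarily small near the hyperplanes on which the law of $y$ jumps. We now show that such behavior is necessary for the lower bound. Replace (C5) by the following conditions.

- **(C6)** The density of $x$ is bounded away from zero on each compact set, and the noise is not almost surely constant.
- **(C7)** Some column of $B$ is zero, or $U$ is strictly increasing, or the columns of $B$ are pairwise linearly independent.

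Condition (C7) holds under the normalization $b_q=0$ of [1]. It also holds after adding almost any common vector to the columns.

### 6.1 The estimator

Let $\Phi_1$ be the set of nondecreasing functions $\mathbb R\to[-1,1]$. Let $\Phi_2$ be the set of antisymmetric functions $\mathbb R^2\to[-1,1]$ that are nondecreasing in the first argument. Both sets are convex. A *candidate* is a pair $(A,\phi)$ with $\|A\|=1$ from one of the following families.

- In family $l\le q$, we require $a_l=0$ and $\phi\in\Phi_1$. We use the pairs $e=(j,l)$ with $j\ne l$, and put $A_e=a_j$.
- In family $l>q$, we require $\phi\in\Phi_2$. We use all ordered pairs $e=(j,k)$ with $j\ne k$, and put $A_e=(a_j,a_k)$. Each $A_e$ must have smallest singular value at least $1/l$.

A candidate predicts $\phi(A_e^Tx)$ for $f_e(x)$. Write $s_{i,(j,k)}=\operatorname{sign}(y_{ij}-y_{ik})$, and take the sample size to be $2n$.

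**Algorithm 1.**

1. *Screening.* Call a candidate *feasible* if, for all its pairs $e$ and all axis-parallel boxes $D$,
$$
\Big|\frac1n\sum_{i\le n}\big(s_{i,e}-\phi(A_e^Tx_i)\big)1\{x_i\in D\}\Big|\le n^{-1/3}.
$$
Keep the first family $l\le n$ that contains a feasible candidate.

2. *Convex sets.* Partition $\mathbb R^{p\times q}$ into cubes of side $n^{-1/2}$. Keep the cubes $Q$ that contain the matrix of a feasible candidate, and choose one such matrix $A_Q$. Let $C_Q$ be the closed convex hull of the vectors $(\phi(A_e^Tx_i))_{i>n,\,e}$, over all feasible candidates with $A\in Q$.

3. *Tests.* For each pair of cubes, let $d(Q,Q')$ be the $\ell^1$ distance between $C_Q$ and $C_{Q'}$. By the minimax theorem, there is a vector $w$ with $\|w\|_\infty\le1$ and
$$
\min_{v\in C_Q}\langle w,v\rangle-\max_{v\in C_{Q'}}\langle w,v\rangle=d(Q,Q').
$$
Say that $Q$ *beats* $Q'$ if $\langle w,(s_{i,e})_{i>n,\,e}\rangle$ exceeds the midpoint of this minimum and maximum. Otherwise $Q'$ beats $Q$.

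4. *Selection.* Choose $\widehat Q$ to minimize $\max\{\|A_Q-A_{Q'}\|:Q'\text{ beats }Q\}$, with an empty maximum equal to zero. Output $\bar A_{\widehat Q}$.

If a step is undefined, output any element of $\mathcal B$. Only finitely many values of $\phi$ enter, and they are constrained by order relations. All the sets involved are therefore semialgebraic in the data, and the choices can be made measurably.

### 6.2 Analysis

Assume (C1)–(C4), (C6) and (C7). Lemmas 4–6 show that screening is consistent. Lemmas 7 and 8 show that the convex sets are well separated. Derivatives of monotone functions are understood as measures. Put $G=\psi(\cdot,0)$ and $\chi=(\partial_1+\partial_2)\psi$.

**Lemma 4 (Comparison function).**

1. *There is $t\ne0$ such that $\psi(z_1,z_2)>0$ whenever $z_2<t<z_1$. The measure $dG$ has positive mass outside $\{0\}$.*
2. *If $\chi=0$, then $\psi(z_1,z_2)=G(z_1-z_2)$ whenever $z_1-z_2$ lies outside a countable set.*
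3. *If $\chi\ne0$, then $v\cdot\nabla\psi\ne0$ for every $v\ne0$. Moreover, $\chi$ takes both signs, and its support contains a point with $z_1\ne\pm z_2$.*

*Proof.* (1) Let $u_0$ be a point of increase of $U$. Choose $\epsilon_0\ne u_0$ in the support of the noise, and put $t=u_0-\epsilon_0$. We have
$$
2\psi(z_1,z_2)=E\big[\operatorname{sign}(U(z_1+\epsilon)-U(z_2+\epsilon'))-\operatorname{sign}(U(z_2+\epsilon)-U(z_1+\epsilon'))\big].
$$
For $z_2<t<z_1$, the integrand is nonnegative, and it equals $2$ when $\epsilon,\epsilon'$ are close to $\epsilon_0$.

Next, $g(u)=E\operatorname{sign}(U(u)-U(\epsilon'))$ is nondecreasing and nonconstant, and $G(z)=Eg(z+\epsilon)$. Thus $dG$ is the convolution of $dg$ with the law of $-\epsilon$. Its support has at least two points.

(2) If $\chi=0$, then $\psi$ agrees almost everywhere with a nondecreasing function of $z_1-z_2$. By monotonicity, it agrees at every continuity point of that function.

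(3) If $v\cdot\nabla\psi=0$, antisymmetry gives $(v_2,v_1)\cdot\nabla\psi=0$. If $v_1\ne v_2$, it follows that $\partial_1\psi=\partial_2\psi$. Since $\partial_1\psi\ge0\ge\partial_2\psi$, both vanish, contrary to part 1. Hence $v_1=v_2$, and $\chi\ne0$ forces $v=0$.

The measure $\chi$ is odd under exchange of the coordinates. It therefore takes both signs and vanishes on the diagonal. Also, $|\chi|\le(\partial_1-\partial_2)\psi$. The latter measure gives mass $O(h)$ to the strip $|z_1+z_2|<h$, because $\psi$ is bounded and monotone along the strip. So $\chi$ vanishes on the antidiagonal too. ∎

Call the model *anchored at $l\le q$* if $b_l=0$ or $\chi=0$. In that case $f_{jl}(x)=G(x^T(b_j-b_l))$ almost everywhere.

Let $l^*$ be the first index at which the model is anchored. If there is none, the columns are pairwise independent by (C7), and we let $l^*$ be the first family $l>q$ that admits $B/\|B\|$. In the anchored case, subtract $b_{l^*}$ from all columns. In both cases, rescale the model so that $\|B\|=1$. These changes preserve $\bar B$ and, almost everywhere, the functions $f_e$. The truth is now a candidate $(B,\phi^*)$ of family $l^*$, with $\phi^*=G$ or $\phi^*=\psi$.

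We need two elementary facts. The first is the rigidity argument behind [1, Lemma 1].

- **(F1)** If $a_j-a_k$ is a multiple of $b_j-b_k$ for all $j,k$, then $A=\lambda B+\beta\mathbf 1^T$ for some $\lambda\in\mathbb R$ and $\beta\in\mathbb R^p$. Indeed, the multipliers agree on the sides of any nondegenerate triangle. Two adjacent collinear edges can be compared through a column off their line, which exists by (C4).
- **(F2)** If $b_j,b_k$ are linearly independent, the set $K_{jk}=\{x:\mu_j=\mu_k=t\}$ spans their wall, because $t\ne0$.

**Lemma 5 (Identifiability).** *Suppose the model is not anchored. If a candidate from a family $l>q$ satisfies $\phi(A_e^Tx)=f_e(x)$ almost everywhere for all $e$, then $A=B$.*

*Proof.* Near any point of $K_{jk}$, the function $f_{jk}$ takes both strict signs on sets of positive measure. Hence $x^T(a_j-a_k)=0$ on $K_{jk}$. By (F2), (F1) and a comparison of signs, $A=\lambda(B+\beta\mathbf 1^T)$ with $\lambda>0$.

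The function $f_e$ is invariant under translations in $\ker A_e^T$. By Lemma 4(3), this kernel is contained in $\ker B_e^T$, and so equals it. We can therefore write $\beta=u_{jk}b_j+u_{kj}b_k$ for every pair.

Use the coordinates $d=z_1-z_2$ and $m=z_1+z_2$. Then $\psi=\phi\circ(\lambda L_e)$ almost everywhere, where
$$
L_{jk}(d,m)=\big(d,\ (1+u_{jk}+u_{kj})m+(u_{jk}-u_{kj})d\big)
$$
is invertible. Thus $\psi$ is invariant under every map $T=L_{e'}^{-1}L_e$.

In these coordinates $\psi$ is nondecreasing along $(1,\pm1)$. It is therefore nondecreasing along $T^N(1,\pm1)$ for every $N\in\mathbb Z$. These vectors have first coordinate $1$. If they were unbounded, normalizing and passing to a limit would show that $\chi$ has only one sign. Hence the powers of $T$ are bounded.

For $e=(j,k)$ and $e'=(k,j)$, the map $T$ is a shear, so boundedness gives $u_{jk}=u_{kj}$. For general $e,e'$, boundedness shows that $|1+2u_{jk}|$ does not depend on the pair. Two of $u_{12},u_{13},u_{23}$ are therefore equal. This gives $\beta=u(b_j+b_k)=u(b_j+b_{k'})$ with $k\ne k'$. Since the columns are distinct, $u=0$ and $\beta=0$. The normalization gives $\lambda=1$. ∎

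Put $\|\phi\|_*=\int|\phi(z)|e^{-\|z\|^2}dz$. We use Helly's selection theorem in the following form. Every sequence in $\Phi_1$ or $\Phi_2$ has a subsequence and a limit $\phi$ in the same class such that, for almost every $z$, $\phi_n(z_n)\to\phi(z)$ whenever $z_n\to z$.

**Lemma 6 (Consistency).** *Almost surely, for all large $n$, family $l^*$ is selected and $(B,\phi^*)$ is feasible. Moreover, $\|A-B\|+\|\phi-\phi^*\|_*\to0$ uniformly over the feasible candidates of that family.*

*Proof.* Boxes cut out at most $(n+1)^{2p}$ subsets of the first half of the sample. Hoeffding's inequality, applied conditionally on the predictors, and the Borel–Cantelli lemma show that $(B,\phi^*)$ is eventually feasible.

Let $(A_n,\phi_n)$ be feasible in a fixed family $l\le l^*$ along a subsequence. It suffices to show that $l=l^*$ and that a further subsequence converges to $(B,\phi^*)$.

Apply the strong law of large numbers on every dyadic cube $D$. Feasibility places the $P_X$-average of $f_e$ on $D$ between $\liminf_n\inf_D\phi_n(A_{n,e}^T\cdot)$ and $\limsup_n\sup_D\phi_n(A_{n,e}^T\cdot)$. Shrinking $D$ gives, for almost every $x$,
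$$
\liminf_{n\to\infty,\ x'\to x}\phi_n(A_{n,e}^Tx')\le f_e(x)\le\limsup_{n\to\infty,\ x'\to x}\phi_n(A_{n,e}^Tx'). \tag{7}
$$
Pass to a subsequence along which $A_n\to A$ and $\phi_n\to\phi$ as in Helly's theorem.

If $l>q$, then (7) and Lemma 5 give $A=B$. Hence $l=l^*$ and $\phi=\psi$ almost everywhere.

Suppose $l\le q$. Write $\phi_n(x^Ta_{n,j})$ as a monotone function of $x^Tv_n$, with $\|v_n\|=1$. Helly's theorem and (7) show that each $f_{jl}$ depends on a single linear index. If the model were not anchored at $l$, some $b_j$ would be linearly independent of $b_l$, and this would contradict Lemma 4(3). So $l=l^*$ and $b_l=0$.

Whenever $a_j\ne0$, (7) gives $\phi(x^Ta_j)=G(x^Tb_j)$ almost everywhere. Hence $a_j=\lambda_jb_j$ with $\lambda_j>0$, and $\phi(\lambda_j\cdot)=G$ almost everywhere. At least one column is nonzero, so $\phi(0\pm)=G(0\pm)$.

If $a_k=0$ for some $k\ne l$, then (7) confines $G(x^Tb_k)$ to $[G(0-),G(0+)]$. This contradicts Lemma 4(1). Finally, the finite measure $dG$ is invariant under dilation by $\lambda_j/\lambda_k$ and has mass outside zero. Thus all the $\lambda_j$ agree. It follows that $A=B$ and $\phi=G$ almost everywhere. ∎

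**Lemma 7 (Stability).** *There are $c>0$ and a cube $\Omega\subset\mathbb R^p$ with the following property. If $(A,\phi)$ and $(B,\phi')$ belong to family $l^*$, and $\|A-B\|$, $\|\phi-\phi^*\|_*$ and $\|\phi'-\phi^*\|_*$ are at most $c$, then*
$$
\sum_e\int_\Omega|\phi(A_e^Tx)-\phi'(B_e^Tx)|\,dx\ge c\|A-B\|.
$$

*Proof.* Suppose not. Take counterexamples $A_n,\phi_n,\phi_n'$ for $c=1/n$ and $\Omega=[-n,n]^p$. Write $A_n=B+h_n\Delta_n$ with $h_n>0$ and $\|\Delta_n\|=1$. Along a subsequence, $\Delta_n\to\Delta$, where $\|\Delta\|=1$ and $\Delta\perp B$. We obtain a contradiction by showing that $\Delta$ is a multiple of $B$.

For each $e$, use the coordinates $x=B_e(B_e^TB_e)^{-1}z+v$ with $v\in\ker B_e^T$. Then $B_e^Tx=z$. Define the affine vector field $V_{e,v}(z)=\Delta_e^Tx$. For every smooth compactly supported $g$, an affine change of variables gives
$$
\frac1{h_n}\int g(z)\big[\phi_n(A_{n,e}^Tx)-\phi_n(z)\big]dz\ \longrightarrow\ -\int\phi^*\operatorname{div}(gV_{e,v})\,dz,
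$$
locally uniformly in $v$.

Average this relation over a ball in $\ker B_e^T$. The limit is affine in $v$, so its average is its value at the center. By the choice of the counterexamples, we may replace $\phi_n(A_{n,e}^Tx)$ by $\phi_n'(z)$ in the average, with error $o(1)$. The left side then depends on neither $e$ nor $v$. Consequently,
$$
\text{the measure }V_{e,v}\cdot\nabla\phi^*\text{ does not depend on }(e,v). \tag{8}
$$
Varying $v$ adds the constant field $\Delta_e^Tv$. By Lemma 4, this field must be zero. Thus the columns of $\Delta_e$ lie in the span of the columns of $B_e$, and we can drop $v$ from the notation.

In the anchored case, $\Delta_j=\lambda_jb_j$ for $j\ne l^*$, and $\Delta_{l^*}=0$. By (8), the measure $\lambda_jz\,dG(z)$ does not depend on $j$. Lemma 4(1) shows that the $\lambda_j$ agree, as required.

In the other case, take $x\in K_{jk}$. Then
$$
V_{jk}(t,t)-V_{kj}(t,t)=x^T(\Delta_j-\Delta_k)\,(1,-1).
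$$
If this vector were nonzero, the components of $V_{jk}-V_{kj}$ would have opposite signs near $(t,t)$. Since $\partial_1\psi\ge0\ge\partial_2\psi$, (8) would force $\nabla\psi=0$ there, contrary to Lemma 4(1). Hence (F2) and (F1) give $\Delta=\lambda B+\beta\mathbf 1^T$.

Write $\beta=u_{jk}b_j+u_{kj}b_k$. By (8), the measure $(u_{jk}z_1+u_{kj}z_2)\chi$ does not depend on $(j,k)$. These linear factors therefore agree on the support of $\chi$, which contains a point with $z_1\ne\pm z_2$. Comparing $(j,k)$ with $(k,j)$ at that point gives $u_{jk}=u_{kj}$. Comparing different pairs shows that all $u_{jk}$ equal one number $u$. Then $\beta=u(b_1+b_2)=u(b_1+b_3)$, so $\beta=0$. ∎

The next lemma transfers this separation to the sample. Its error is of order $N^{-1/2}$ because there are at most two indices.

**Lemma 8 (Convergence).** *Let $P$ be uniform on a cube in $\mathbb R^p$, and let $P_N$ be the empirical measure of $N$ independent draws. Let $\kappa\in\{1,2\}$, and let $\mathcal K$ be a compact set of $p\times\kappa$ matrices of rank $\kappa$. Then, for $M,M'\in\mathcal K$ and $\phi\in\Phi_\kappa$,*
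$$
P|\phi(M^T\cdot)-\phi(M'^T\cdot)|\le C\|M-M'\|.
$$
*With probability tending to one, all functions $F,F'$ of the form $\phi(M^T\cdot)$ satisfy*
$$
\tfrac12P|F-F'|-CN^{-1/2}\le P_N|F-F'|\le2P|F-F'|+CN^{-1/2}.
$$

The proof is given in the Appendix.

**Theorem 3.** *Under (C1)–(C4), (C6) and (C7), the output $\widehat B$ of Algorithm 1 satisfies*
$$
\|\widehat B-\bar B\|^2=O_p(1/n).
$$

*Proof.* By Lemma 6, with probability tending to one, family $l^*$ is selected, the truth is feasible, and all feasible candidates lie in the neighborhood of Lemma 7. We may take that neighborhood so small that all its matrices $A_e$ lie in a compact set of matrices of full column rank. Let $Q^*$ be the cube containing $B$.

By (C6), $P_X$ is a mixture that gives positive weight to the uniform law $P$ on the cube $\Omega$. With probability tending to one, the second half of the sample thus contains $N\ge cn$ independent draws from $P$. Let $P_N$ be their empirical measure, and work on the event of Lemma 8. This subsample is used only in the analysis.

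Consider a convex combination of the predictions of feasible candidates $(A_a,\phi_a)$ with $A_a\in Q$. By Lemma 8, replacing every $A_a$ by $A_Q$ changes it by at most $Cn^{-1/2}$ in $L^1(P_N)$. The result is the prediction of $(A_Q,\phi)$, where $\phi$ is the same convex combination of the $\phi_a$. By convexity, $\phi$ still lies in the neighborhood of Lemma 7. In the same way, a convex combination from $Q^*$ is within $Cn^{-1/2}$ of the prediction of some $(B,\phi')$.

The $\ell^1$ distance on the second half of the sample is at least the distance on the subsample. Lemmas 7 and 8 therefore give, simultaneously for all $Q$,
$$
d(Q,Q^*)\ge n\big(c\|A_Q-A_{Q^*}\|-Cn^{-1/2}\big). \tag{9}
$$

Now condition on the first half of the sample and on all predictors. The vectors $(s_{i,e})_e$ with $i>n$ are independent, and their joint mean lies in $C_{Q^*}$. By Hoeffding's inequality, $Q$ beats $Q^*$ with probability at most $\exp\{-d(Q,Q^*)^2/(8nq^4)\}$.

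At most $Ck^{pq}$ cubes satisfy $\|A_Q-A_{Q^*}\|\le(k+1)n^{-1/2}$. For a large integer $M$, (9) thus shows that $Q^*$ beats every $Q$ with $\|A_Q-A_{Q^*}\|>Mn^{-1/2}$, except with probability at most
$$
\sum_{k\ge M}Ck^{pq}e^{-ck^2}.
$$
This tends to zero as $M\to\infty$.

Outside the exceptional event, the criterion in Step 4 is at most $Mn^{-1/2}$ at $Q^*$. It exceeds that value at every such distant $Q$, because $Q^*$ beats $Q$. Hence $\|A_{\widehat Q}-B\|\le(M+C)n^{-1/2}$. The map $A\mapsto\bar A$ is Lipschitz near $B$, and the theorem follows. ∎

The rate in Theorem 3 is optimal. Take the identity link, Gaussian predictors and noise, and the matrices $B_\theta$ of Section 4 with $\theta$ in an interval. The sample laws at $\theta$ and $\theta+n^{-1/2}$ have total variation distance bounded away from one. The two probabilities of an error of at least $cn^{-1/2}$ therefore have a sum bounded away from zero. Integrating over $\theta$ and using dominated convergence shows that no estimator has squared error $o_p(1/n)$ at every $\theta$.

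## 7. Conclusions

Under the conditions of [1], the squared-error rate $o_p(n^{-1/2})$ is optimal among all estimators. Integrability of the density of directions raises the optimal exponent continuously from $1/2$ to $2/3$, and the Kendall estimator attains it throughout that range. A local lower bound on the predictor density makes the parametric rate attainable from orderings alone, including orderings with ties.

The lower bound uses discrete noise and a three-valued link, and we do not claim it for smooth noise. Theorem 3, like the result of [1], concerns a fixed model, and its constants depend on that model. Algorithm 1 establishes what is statistically possible but is not designed for practical computation.

## Appendix: Proof of Lemma 8

If $\kappa=2$, reverse the sign of the second index. Every level set $H=\{\phi>\tau\}$ is then an upper set for the coordinatewise order. Put $H^h=H-h\mathbf 1$, so that $H^{-h}\subseteq H\subseteq H^h$ for $h>0$.

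Each line parallel to $\mathbf 1$ meets $H^h\setminus H^{-h}$ in an interval of length at most $2\sqrt2h$. Under $P$, the vector $M^Tx$ has bounded support and bounded density, uniformly over $M\in\mathcal K$. Therefore
$$
P(M^Tx\in H^h\setminus H^{-h})\le Ch. \tag{10}
$$
If $\|M-M'\|\le h$, then $\{M^Tx\in H\}$ lies between the sets $\{M'^Tx\in H^{\pm C_0h}\}$, where $C_0$ depends only on the cube. Integrating (10) over $\tau\in[-1,1]$ proves the first assertion.

Now put $h=N^{-1/2}$. Choose $M'$ from an $h$-net of $\mathcal K$ with at most $Ch^{-2p}$ elements. Let $[z]$ denote the rounding of $z$ to $h\mathbb Z^\kappa$. With $C_1=C_0+1$,
$$
\{[M'^Tx]\in H^{-C_1h}\}\subseteq\{M^Tx\in H\}\subseteq\{[M'^Tx]\in H^{C_1h}\}.
$$
By (10), the two bounding sets differ in probability by at most $Ch$.

Each bounding set is determined by $M'$ and by an upper subset of a grid with $O(1/h)$ points per side. Since $\kappa\le2$, such a subset is described by a monotone lattice path. There are thus at most $e^{C/h}$ bounding sets. It follows that every symmetric difference of two level sets lies between two members of a fixed family of at most $e^{C/h}$ sets, and that these two members differ in probability by at most $Ch$.

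For a fixed set $D$, we have $Ee^{-NP_N(D)}\le e^{-NP(D)/2}$ and $Ee^{NP_N(D)}\le e^{2NP(D)}$. By Markov's inequality,
$$
\tfrac12P(D)-u\le P_N(D)\le2P(D)+u
$$
fails with probability at most $2e^{-Nu}$. Take $u=C'h$ with $C'$ large. Since $Nh=1/h$, a union bound covers the whole finite family with probability tending to one. On that event the same inequalities hold, with a larger multiple of $h$, for all symmetric differences of level sets. The second assertion follows by integrating them and using
$$
|F-F'|=\int_{-1}^1\big|1\{F>\tau\}-1\{F'>\tau\}\big|\,d\tau .\qquad∎
$$
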